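\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{remark}[theorem]{Remark}
\def\vol{{\rm vol}}
\def\eig{{\rm eig}}
\def\one{\mathbf{1}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\ee{{\rm e}}

\title{The cost of imaginary shifts and of a zero feedthrough term\\ in two-sided rational Krylov subspace methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sided rational Krylov model of order $l$ interpolates a transfer function at $2l$ shifts.
In greedy methods for $H_\infty$ norm model order reduction, the shifts are often taken on the imaginary axis and the feedthrough term is set to zero.
We ask what these two restrictions cost for stable single-input-single-output systems.
Every finite frequency grid with chordal separation $\eta$ contains $2l$ shifts which, with a suitable feedthrough term, give a maximal error on the grid of at most $208(l+1)^2\eta^{-1/2}$ times the best error of degree $l$, whenever the latter is nonzero.
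The exponent $1/2$ cannot be lowered.
A greedy algorithm finds such a model from the samples in an expected polynomial number of exact operations.
If the feedthrough term is zero, then every choice of distinct shifts from a grid can be exponentially worse than the best approximation.
On the whole axis, imaginary shifts with a feedthrough term attain an error $O(l^2N^{1/2}\sigma_{l+1})$, where $\sigma_{l+1}>0$ is a Hankel singular value and $N$ is a stiffness parameter times a logarithm.
The reduced models are complex, and they need not be stable.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Imaginary shifts and the feedthrough term}

\section{Introduction}
Consider model order reduction (MOR) of the single-input-single-output system
\[
\frac{dx(t)}{dt}=Ax(t)+bu(t),\qquad y(t)=c^Hx(t),
\]
where $b,c\in\mathbb{C}^n$ and $A\in\mathbb{C}^{n\times n}$ is stable, that is, its eigenvalues have negative real parts.
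The transfer function is $h(s)=c^H(sI-A)^{-1}b$.

Take $2l$ distinct shifts $s_1,\dots,s_l,t_1,\dots,t_l$.
Let $V$ have the columns $(s_jI-A)^{-1}b$, let $W^H$ have the rows $c^H(t_iI-A)^{-1}$, and let $\one$ be the vector of ones.
The reduced model with feedthrough term $d\in\mathbb{C}$ is
\begin{equation}\label{eq:model}
\tilde h_d(s)=(c^HV-d\one^T)\,(sW^HV-W^HAV-d\one\one^T)^{-1}\,(W^Hb-d\one)+d .
\end{equation}
It interpolates $h$ at every shift at which the inverse exists \cite{MA,BG}.
The two-sided projection method is the case $d=0$.

Lin \cite{Lin} expressed $h-\tilde h_0$ explicitly through the shifts and the Ritz values, and used this remainder formula to design a greedy algorithm for $H_\infty$ norm MOR.
Two restrictions are made on the way from the optimization problem to the algorithm \cite[Sections 4 and 5]{Lin}.
The feedthrough term is set to zero, and the shifts are confined to a grid on the imaginary axis.
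Our question is: {\em how much accuracy do these restrictions cost, even if the shifts are chosen as well as possible?}

For polynomial interpolation, the corresponding question has a classical answer.
The Fekete points of a set maximize the Vandermonde determinant, and interpolation of degree $l$ in these points loses at most a factor $l+2$.
That argument uses linearity.
The poles of \eqref{eq:model} depend on the data and on all shifts, and a single pole near the axis can ruin the approximation.

With unrestricted complex shifts, projection can produce essentially any reduced model \cite{GVV}.
The $H_2$ optimal shifts lie in the open right half plane \cite{GAB}.
Flagg, Beattie and Gugercin \cite{FBG} combine them with an optimized feedthrough term and observe nearly optimal $H_\infty$ errors.
Sharp convergence rates of multipoint Pad\'e approximants are known for special classes of functions, such as Cauchy integrals over suitable arcs \cite{GR,BY}.
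Lin's formula has been extended to block methods \cite{MR}, but such identities contain the Ritz values and do not compare the error with the optimal one.

Points on the axis itself are selected greedily in the Loewner framework \cite{Pr} and in the \textsf{AAA} algorithm \cite{NST}, or by cross approximation of the Loewner matrix \cite{KGA}.
The maximal volume principle of Goreinov and Tyrtyshnikov \cite{GT} bounds the error of such a matrix approximation, but not the error of the resulting rational function.
The near-optimality of \textsf{AAA} is an empirical rule \cite[Section 5]{Tr}.
We know of no earlier bound, for general transfer functions and with polynomial growth in $l$, which compares interpolation at $2l$ points of the approximation set with best approximation of the same degree $l$.

We prove such a bound.
One of its two ingredients is a maximal volume argument in the spirit of Fekete and of \cite{GT}, applied to a weighted Hankel determinant of Lin's quadrature functional.
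The other is the observation that the single parameter $d$ can keep all poles away from the axis at once.
We also show that on a grid neither the parameter $d$ nor the dependence on the spacing can be removed.

Section \ref{sec:main} contains the main theorem.
Section \ref{sec:axis} treats the whole axis, and Section \ref{sec:lower} gives the two lower bounds.
The greedy algorithm is analyzed in Section \ref{sec:greedy}, and Section \ref{sec:conclusion} collects the conclusions and the remaining questions.

\medskip
\noindent{\bf Notation}:
We put $\iota=\sqrt{-1}$ and write $\PP_l$ for the polynomials of degree at most $l$.
Throughout, $X\subseteq\iota\mathbb{R}$ is the set from which the shifts are taken and on which the error is measured, and $\|e\|_X=\sup_X|e|$.
The set $\QQ_l$ consists of the functions $p/q$ with $p,q\in\PP_l$ and $q\neq0$ on $X$.
For an arbitrary fixed reference frequency $\alpha>0$, the chordal distance on the axis is
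\[
\chi(x,y)=\frac{\alpha|x-y|}{|x+\alpha|\,|y+\alpha|}\le1 .
\]
If $X$ is finite, then $\eta$ is the least chordal distance between two of its points.
We use the best errors
\[
E_l=\inf_{r\in\QQ_l}\|h-r\|_X,\qquad
\gamma_l=\inf_{r\in\QQ_l}\ \sup_{x\ne y\in X}\frac{|(h-r)(x)-(h-r)(y)|}{\chi(x,y)^{1/2}} .
\]
Both are finite, since $h$ is Lipschitz continuous with respect to $\chi$.
For $u,w\in\mathbb{C}^2$, we put $u\wedge w=u_1w_2-u_2w_1$.
The Hankel singular values of the system are $\sigma_1\ge\sigma_2\ge\cdots$.

\section{The error bound for imaginary shifts}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $X\subseteq\iota\mathbb{R}$, and suppose that $E_l>0$.
There are $2l$ distinct shifts in $X$ and a number $d\in\mathbb{C}$ such that $W^HV$ is nonsingular, the inverse in \eqref{eq:model} exists on the whole imaginary axis, and
\begin{equation}\label{eq:main}
\|h-\tilde h_d\|_X\le104\,(l+1)^2\,\gamma_l .
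\end{equation}
In particular, if $X$ is finite, then
\begin{equation}\label{eq:grid}
\|h-\tilde h_d\|_X\le208\,(l+1)^2\,\eta^{-1/2}E_l .
\end{equation}
\end{theorem}

The proof takes three {\it steps}.
We first extend the remainder formula to $d\ne0$, then choose $d$ for given shifts, and finally choose the shifts.
Some comments come first.
\begin{enumerate}
\item The degree is the same on both sides of \eqref{eq:grid}, and the factor does not depend on the system.
\item Arbitrary values on a finite set $X$ are taken by a stable transfer function $P(s)/(s+1)^{|X|}$ with $\deg P<|X|$.
Hence \eqref{eq:grid} is a theorem on rational approximation of arbitrary complex data.
\item On a grid that is equispaced for $\chi$, the factor $\eta^{-1/2}$ is of order $|X|^{1/2}$.
On a logarithmic grid with a fixed number of points per decade, and with $\alpha$ at its center, it grows like the fourth root of the ratio of the extreme frequencies.
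\end{enumerate}

\subsection{{\it Step 1:} The remainder formula with a feedthrough term}
Let $Z\subset\iota\mathbb{R}$ be a set of $2l$ shifts, split in any way into $\{s_j\}$ and $\{t_i\}$.
Put
\[
\varphi(\lambda)=\prod_{j=1}^l(\lambda-s_j),\qquad\psi(\lambda)=\prod_{i=1}^l(\lambda-t_i),\qquad\omega_Z=\varphi\psi .
\]
We use the weighted functional of \cite[Section 2.4]{Lin} and its Hankel determinant:
\[
L_Z(F)=c^HF(A)\,\omega_Z(A)^{-1}b,\qquad
\tau(Z)=\det\big[L_Z(\lambda^{i+j})\big]_{i,j=0}^{l-1},\qquad\tau(\emptyset)=1 .
\]
Partial fractions give
\begin{equation}\label{eq:samples}
L_Z(p)=-\sum_{x\in Z}\frac{h(x)p(x)}{\omega_Z'(x)},\qquad p\in\PP_{2l-1}.
\end{equation}
The matrix $W^HV$ represents the bilinear form $L_Z(pq)$ in the bases $\psi/(t_i-\lambda)$ and $\varphi/(s_j-\lambda)$ of $\PP_{l-1}$.
Thus it is nonsingular if and only if $\tau(Z)\ne0$.

Suppose that $\tau(Z)\neq0$ and $l\ge1$.
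There are a unique monic $\Lambda$ of degree $l$ and a unique $M\in\PP_{l-1}$ such that
\begin{equation}\label{eq:orth}
L_Z(\Lambda p)=0,\qquad L_Z(Mp)=[p]_{l-1},\qquad p\in\PP_{l-1},
\end{equation}
where $[p]_k$ is the coefficient of $\lambda^k$.
For a polynomial $q$, put
\[
R_q(s)=L_Z\Big(\frac{q(\lambda)}{s-\lambda}\Big).
\]
By \eqref{eq:orth}, $R_\Lambda$ and $R_M$ are $O(s^{-l})$ at infinity.
For $l=0$ we set $\tilde h_d=d$, $\Lambda=1$, $M=0$, $R_\Lambda=h$ and $R_M=1$.
With these conventions, the next two lemmas are immediate for $l=0$.

\begin{lemma}\label{lm:remainder}
Let $\tau(Z)\ne0$ and $\Lambda_d=\Lambda-dM$.
If $s\notin\eig(A)$ and $\Lambda_d(s)\ne0$, then the inverse in \eqref{eq:model} exists and
\begin{equation}\label{eq:remainder}
h(s)-\tilde h_d(s)=\omega_Z(s)\,\frac{R_\Lambda(s)-dR_M(s)}{\Lambda(s)-dM(s)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta\in\{0,1\}$, and suppose that $v\in\mathbb{C}^l$ satisfies
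\begin{equation}\label{eq:reduced}
(sW^HV-W^HAV-d\one\one^T)\,v=\beta\,(W^Hb-d\one).
\end{equation}
The residual $\beta b-(sI-A)Vv$ equals $q(A)\varphi(A)^{-1}b$, where
\[
q(\lambda)=\beta\varphi(\lambda)-(s-\lambda)\sum_{j=1}^l v_j\,\frac{\varphi(\lambda)}{s_j-\lambda}\in\PP_l .
\]
We have $q(s)=\beta\varphi(s)$ and $\theta:=[q]_l=\beta-\one^Tv$.
Equation \eqref{eq:reduced} says that $W^H$ maps the residual to $d\theta\one$.
In other words, $L_Z\big(q\psi/(\lambda-t_i)\big)=-d\theta$ for all $i$.
The polynomials $\psi/(\lambda-t_i)$ are monic and span $\PP_{l-1}$, so
\begin{equation}\label{eq:qorth}
L_Z(qp)=-d\theta\,[p]_{l-1},\qquad p\in\PP_{l-1}.
\end{equation}
Thus $q-\theta\Lambda_d$ lies in $\PP_{l-1}$ and is orthogonal to $\PP_{l-1}$, which gives $q=\theta\Lambda_d$.

If $\beta=0$, then $q(s)=0$ forces $\theta=0$, hence $q=0$ and $v=0$.
So the matrix is nonsingular.
If $\beta=1$, then $\theta=\varphi(s)/\Lambda_d(s)$ and $\tilde h_d(s)=c^HVv+d\theta$.
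Using \eqref{eq:qorth} to rewrite $-d\theta$, we obtain
\[
h(s)-\tilde h_d(s)
=L_Z\Big(q(\lambda)\frac{\psi(\lambda)}{s-\lambda}\Big)+L_Z\Big(q(\lambda)\frac{\psi(s)-\psi(\lambda)}{s-\lambda}\Big)=\psi(s)R_q(s),
\]
which is \eqref{eq:remainder}.
\end{proof}

By \eqref{eq:orth}, $L_Z(\Lambda_d^2/(s-\lambda))=\Lambda_d(s)R_{\Lambda_d}(s)+d$ for $l\ge1$.
With $G_d=\Lambda_d^2/\omega_Z$, formula \eqref{eq:remainder} therefore reads
\[
h(s)-\tilde h_d(s)=\frac1{G_d(s)}\Big[c^HG_d(A)(sI-A)^{-1}b-d\Big].
\]
For $d=0$ this is Lin's formula \cite[Theorem 2.1]{Lin}, and the zeros of $\Lambda$ are the Ritz values.

The following identities are of a classical type in the theory of orthogonal polynomials (cf.\ \cite{Uv}).
The second also reflects the fact that Schur complements preserve displacement rank \cite{GKO}.

\begin{lemma}\label{lm:identities}
Let $\tau(Z)\ne0$. Then
\begin{equation}\label{eq:casorati}
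\Lambda(s)R_M(s)-M(s)R_\Lambda(s)=1,\qquad s\notin\eig(A),
\end{equation}
and for distinct $x,y\in\iota\mathbb{R}\setminus Z$,
\begin{equation}\label{eq:uvarov}
(x-y)\,\frac{\tau(Z\cup\{x,y\})}{\tau(Z)}=\pm\big(R_\Lambda(x)R_M(y)-R_M(x)R_\Lambda(y)\big).
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:casorati} equals
\[
L_Z\Big(M(\lambda)\frac{\Lambda(s)-\Lambda(\lambda)}{s-\lambda}\Big)-L_Z\Big(\Lambda(\lambda)\frac{M(s)-M(\lambda)}{s-\lambda}\Big),
\]
which is $1-0$ by \eqref{eq:orth}.

In the determinant $\tau(Z\cup\{x,y\})$, replace the monomials indexing the rows by $(x-\lambda)(y-\lambda)\lambda^i$ for $0\le i\le l-2$, followed by $y-\lambda$ and $x-\lambda$.
This change of basis has determinant $\pm(x-y)$.
Hence $\pm(x-y)\tau(Z\cup\{x,y\})$ is the determinant, on the monomial basis of $\PP_l$, of the functionals
\[
q\mapsto L_Z(\lambda^iq)\quad(0\le i\le l-2),\qquad q\mapsto R_q(x),\qquad q\mapsto R_q(y).
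\]
If the last two are replaced by $q\mapsto L_Z(\lambda^{l-1}q)$ and $q\mapsto[q]_l$, the determinant becomes $\tau(Z)$.
The quotient of the two determinants is the quotient of the $2\times2$ determinants of the last two functionals on the common kernel of the first $l-1$.
This kernel has the basis $M,\Lambda$, on which the second pair of functionals has the identity matrix.
\end{proof}

\subsection{{\it Step 2:} The choice of the feedthrough term}
Define the vectors
\[
u(s)=|\omega_Z(s)|^{1/2}\big(R_\Lambda(s),R_M(s)\big)^T,\qquad w(s)=\big(\Lambda(s),M(s)\big)^T,
\]
and the {\em pivots}
\[
\Pi_Z(x,y)=|u(x)\wedge u(y)|,\qquad\Pi(Z)=\sup_{x,y\in X}\Pi_Z(x,y).
\]
The vector $u$ is bounded on the axis and vanishes on $Z$.
By \eqref{eq:casorati}, $w$ does not vanish on the axis.

\begin{theorem}\label{thm:d}
Let $|Z|=2l$, $\tau(Z)\neq0$ and $E_l>0$.
Then $\Pi(Z)>0$, and there is a $d\in\mathbb{C}$ such that $\Lambda_d$ has no imaginary zero and
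\begin{equation}\label{eq:d}
\|h-\tilde h_d\|_X\le26\,(l+1)\,\Pi(Z).
\end{equation}
The random choice of $d$ in the proof succeeds with probability greater than $1/2$.
\end{theorem}

\begin{proof}
By \eqref{eq:casorati}, $w\wedge u=|\omega_Z|^{1/2}$.
If $\xi$ is a nonzero multiple of $(d,1)^T$, then \eqref{eq:remainder} becomes
\begin{equation}\label{eq:wedge}
|h-\tilde h_d|=\frac{|w\wedge u|\,|u\wedge\xi|}{|w\wedge\xi|}.
\end{equation}
The right side is unchanged if one matrix $S$ with $\det S=1$ is applied to $u$, $w$ and $\xi$.
Fix such an $S$.

Identify the complex lines in $\mathbb{C}^2$ with the points of the Riemann sphere of diameter one.
The Euclidean distance between the points given by $\xi$ and $\xi'$ is $|\xi\wedge\xi'|/(\|\xi\|\|\xi'\|)$.
The points within distance $\delta\le1$ of a given point fill the fraction $\delta^2$ of the sphere.
We use Spijker's lemma in the form of Wegert and Trefethen \cite{WT}: a rational function of degree at most $l$ maps any circle of the sphere onto a curve at most $l$ times as long as a great circle.
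So $Sw(s)$, $s\in\iota\mathbb{R}$, runs along a closed curve $\Gamma$ of length at most $\pi l$.

Place $20(l+1)^2$ points on $\Gamma$ at equal steps of arc length.
Each point of $\Gamma$ is within $\pi/(40(l+1))$ of one of them.
Hence the points within $1/(13(l+1))$ of $\Gamma$ fill at most the fraction
\[
20\Big(\frac1{13}+\frac\pi{40}\Big)^2<\frac12
\]
of the sphere.
Choose the line of $S\xi$ uniformly at random.
Almost surely $\xi_2\ne0$, and we set $d=\xi_1/\xi_2$.
With probability greater than $1/2$,
\[
|Sw(s)\wedge S\xi|\ge\frac{\|Sw(s)\|\,\|S\xi\|}{13(l+1)}\qquad\mbox{for all }s\in\iota\mathbb{R}.
\]
In that case $\Lambda_d$ has no imaginary zero, and \eqref{eq:wedge} gives
\begin{equation}\label{eq:Su}
|h(s)-\tilde h_d(s)|\le13\,(l+1)\,\|Su(s)\|^2,\qquad s\in\iota\mathbb{R}.
\end{equation}

It remains to choose $S$.
If $\Pi(Z)=0$, then $u(X)$ is a bounded subset of a complex line, which $S$ can contract as much as we wish.
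Then \eqref{eq:Su} gives $E_l=0$, contrary to the assumption.
So $\Pi(Z)>0$.
Take $u',u''$ in the closure of $u(X)$ with $|u'\wedge u''|=\Pi(Z)$.
Let $S$ map $u',u''$ to $(u'\wedge u'')^{1/2}$ times the two coordinate vectors, so that $\det S=1$.
By Cramer's rule, every $u(s)$ with $s\in X$ is a combination of $u'$ and $u''$ with coefficients of modulus at most one.
Thus $\|Su(s)\|^2\le2\Pi(Z)$ on $X$.
\end{proof}

\subsection{{\it Step 3:} The choice of the shifts}
Define the {\em volume} of a set of shifts by
\[
\vol(Z)=|\tau(Z)|\prod_{\{x,y\}\subseteq Z}|x-y|^{1/2}\ \prod_{x\in Z}\frac{|x+\alpha|^{1/2}}{\alpha^{1/4}},
\]
where the first product runs over the unordered pairs of distinct shifts.
The weights are chosen so that \eqref{eq:uvarov} becomes
\begin{equation}\label{eq:append}
\frac{\vol(Z\cup\{x,y\})}{\vol(Z)}=\frac{\Pi_Z(x,y)}{\chi(x,y)^{1/2}} .
\end{equation}
So a large pivot lets us gain volume by adding two shifts.
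The next lemma shows that a good rational approximation lets us gain volume by deleting two shifts.

\begin{lemma}\label{lm:delete}
If $Y\subseteq X$ has $2l+2$ elements, then
\[
\vol(Y)\le(2l+1)\,\gamma_l\,\max_{x\ne y\in Y}\vol(Y\setminus\{x,y\}).
\]
\end{lemma}

\begin{proof}
We may assume that $\tau(Y)\neq0$.
Write $\omega=\omega_Y$.
Let $K(x,y)$ be the reproducing kernel of the bilinear form $L_Y(pq)$ on $\PP_l$.
Thus $K(x,\cdot)\in\PP_l$ and $L_Y(K(x,\cdot)q)=q(x)$ for $q\in\PP_l$.

Represent the form in the two bases $\{1,(\lambda-x)\lambda^i\}$ and $\{1,(\lambda-y)\lambda^j\}$, $0\le i,j<l$.
Both are unit triangular with respect to the monomials, so the matrix has determinant $\tau(Y)$.
Evaluation at $x$, respectively at $y$, is the first coordinate in these bases.
Hence $K(x,y)$ is the leading entry of the inverse matrix.
For distinct $x,y\in Y$, the corresponding cofactor is $\tau(Y\setminus\{x,y\})$.
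Therefore $K(x,y)=\tau(Y\setminus\{x,y\})/\tau(Y)$, or
\begin{equation}\label{eq:delete}
\frac{\vol(Y\setminus\{x,y\})}{\vol(Y)}=\frac{|K(x,y)|\,\chi(x,y)^{1/2}}{|\omega'(x)\omega'(y)|^{1/2}} .
\end{equation}

Let $r=p/q\in\QQ_l$ and $e=h-r$.
The sum $\sum_{y\in Y}F(y)/\omega'(y)$ is a divided difference of order $2l+1$, so it vanishes for $F\in\PP_{2l}$.
In particular, it vanishes for $F=K(x,\cdot)p$ and for $F=K(x,\cdot)q$.
Together with \eqref{eq:samples}, this gives for every $x\in Y$
\[
q(x)=-\sum_{y\in Y}\frac{K(x,y)\,q(y)h(y)}{\omega'(y)}
=\sum_{y\in Y\setminus\{x\}}\frac{K(x,y)\,q(y)}{\omega'(y)}\,\big(e(x)-e(y)\big).
\]
Choose $x\in Y$ to maximize $|q(x)|/|\omega'(x)|^{1/2}$.
Divide by $|q(x)|$ and use \eqref{eq:delete} to obtain
\[
1\le\sum_{y\ne x}\frac{|K(x,y)|\,|e(x)-e(y)|}{|\omega'(x)\omega'(y)|^{1/2}}
=\sum_{y\ne x}\frac{|e(x)-e(y)|}{\chi(x,y)^{1/2}}\,\frac{\vol(Y\setminus\{x,y\})}{\vol(Y)} .
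\]
The sum has $2l+1$ terms.
Taking the infimum over $r$ proves the lemma.
\end{proof}

By induction, every $Z\subseteq X$ with $2l$ elements satisfies
\begin{equation}\label{eq:volbound}
\vol(Z)\le\prod_{k=0}^{l-1}(2k+1)\gamma_k .
\end{equation}
We can now prove Theorem \ref{thm:main}.

\begin{proof}
Let $\mathcal V$ be the supremum of $\vol(Z)$ over the subsets of $X$ with $2l$ elements.
It is finite by \eqref{eq:volbound}.
Since $E_k\ge E_l>0$ for $k\le l$, Theorem \ref{thm:d} and \eqref{eq:append} allow us to start from the empty set and add $l$ pairs while keeping the volume positive.
Hence $\mathcal V>0$.

Choose $Z$ with $\vol(Z)\ge\mathcal V/2$.
For distinct $x,y\in X\setminus Z$, formula \eqref{eq:append}, the bound $\chi\le1$ and Lemma \ref{lm:delete} give
\[
\Pi_Z(x,y)\le\frac{\vol(Z\cup\{x,y\})}{\vol(Z)}\le\frac{(2l+1)\gamma_l\,\mathcal V}{\vol(Z)}\le2(2l+1)\gamma_l .
\]
All other pivots vanish.
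Theorem \ref{thm:d} and Lemma \ref{lm:remainder} now give \eqref{eq:main}.
If $X$ is finite, then $\gamma_l\le2\eta^{-1/2}E_l$, and \eqref{eq:grid} follows.
\end{proof}

\section{$H_\infty$ norm MOR on the whole axis}\label{sec:axis}
In this section $X=\iota\mathbb{R}$.
Put
\[
f(z)=h\Big(\alpha\frac{1+z}{1-z}\Big)=\sum_{k\ge0}f_kz^k,\qquad C=(A+\alpha I)(A-\alpha I)^{-1}.
\]
Then $f_k=-2\alpha\,c^HC^{k-1}(\alpha I-A)^{-2}b$ for $k\ge1$.
Since $A$ is stable, there are $B>0$ and $\kappa\ge1$ with
\begin{equation}\label{eq:decay}
|f_k|\le B\,\ee^{-k/\kappa},\qquad k\ge1 .
\end{equation}

The parameter $\kappa$ measures stiffness and does not involve the dimension $n$.
For example, suppose that ${\rm Re}\,v^HAv\le-a\|v\|^2$ for all $v$, with $a>0$, and take $\alpha=\|A\|$.
The identity $\|(A+\alpha I)v\|^2=\|(A-\alpha I)v\|^2+4\alpha\,{\rm Re}\,v^HAv$ gives $\|C\|^2\le1-a/\alpha$.
So \eqref{eq:decay} holds with $\kappa=2\|A\|/a$ and $B=4\|b\|\|c\|/\|A\|$.
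If $A$ is Hermitian and $\alpha^2=\|A\|/\|A^{-1}\|$, then we can take $\kappa=(\|A\|\|A^{-1}\|)^{1/2}$.

We use three standard facts \cite{AAK,Gl}.
\begin{enumerate}
\item[(i)] The singular values of the Hankel matrix $H(f)=[f_{i+j+1}]_{i,j\ge0}$ are the $\sigma_k$.
\item[(ii)] If $H(g)$ is compact, then there is a rational function $r_0$ of degree at most $l$, analytic in the unit disc, with $\|H(g-r_0)\|=\sigma_{l+1}(H(g))$.
\item[(iii)] If a rational function $r$ has at most $j$ poles in the open left half plane, then $\|h-r\|_{\iota\mathbb{R}}\ge\sigma_{j+1}$. In particular, $E_l\ge\sigma_{l+1}$.
\end{enumerate}

\begin{theorem}\label{thm:axis}
Suppose that \eqref{eq:decay} holds and $\sigma_{l+1}>0$.
Put
\[
N=\big\lceil2\kappa\log(\ee+2\kappa B/\sigma_{l+1})\big\rceil .
\]
There are $2l$ distinct imaginary shifts and a number $d\in\mathbb{C}$ such that
\[
\sigma_{l+1}\le\|h-\tilde h_d\|_{\iota\mathbb{R}}\le1000\,(l+1)^2N^{1/2}\,\sigma_{l+1}.
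\]
\end{theorem}

\begin{proof}
By (iii) and Theorem \ref{thm:main}, it suffices to show that $\gamma_l\le9.5\,N^{1/2}\sigma_{l+1}$.

Let $\varrho=\ee^{1/N}$ and $g(z)=f(\varrho z)$.
The leading $N\times N$ block of $H(g)$ is that of $H(f)$, multiplied on both sides by ${\rm diag}(\varrho^{i+1/2})$.
So its $(l+1)$th singular value is at most $\ee^2\sigma_{l+1}$.
The remaining entries lie on the antidiagonals $i+j+1>N$.
Since $N\ge2\kappa$, they form a matrix of norm at most
\[
\sum_{k>N}|f_k|\varrho^k\le B\sum_{k>N}\ee^{-k/(2\kappa)}\le2\kappa B\,\ee^{-N/(2\kappa)}\le\sigma_{l+1}.
\]
By (ii), there is an $r_0$ such that $F=g-r_0$ satisfies $\|H(F)\|\le\sigma:=(\ee^2+1)\sigma_{l+1}$.

In the unit disc, $F'(z)=\sum_{i,j}F_{i+j+1}z^iz^j$, and therefore $|F'(z)|\le\sigma/(1-|z|^2)$.
Integration along a hyperbolic geodesic gives
\[
|F(z)-F(z')|\le\sigma\,{\rm arsinh}\frac{|z-z'|}{\sqrt{(1-|z|^2)(1-|z'|^2)}} .
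\]
Let $z(s)=(s-\alpha)/(s+\alpha)$ and $r(s)=r_0(z(s)/\varrho)$.
Then $r\in\QQ_l$ and $(h-r)(s)=F(z(s)/\varrho)$.
On the axis we have $|z(x)|=1$ and $|z(x)-z(y)|=2\chi(x,y)$.
Also, $\sinh t\ge t+t^3/6\ge(2/3)^{1/2}t^2$ for $t\ge0$.
Hence
\[
|(h-r)(x)-(h-r)(y)|\le\sigma\,{\rm arsinh}\frac{\chi(x,y)}{\sinh(1/N)}\le(3/2)^{1/4}\sigma N^{1/2}\chi(x,y)^{1/2}.
\]
Finally, $(3/2)^{1/4}(\ee^2+1)<9.5$.
\end{proof}

\begin{remark}\label{rmk:stability}
Let $\varepsilon=\|h-\tilde h_d\|_{\iota\mathbb{R}}$, and let $\tilde h_d$ have $k$ poles in the right half plane.
By {\rm (iii)}, $\sigma_{l-k+1}\le\varepsilon$.
Thus, if the upper bound in Theorem~{\rm\ref{thm:axis}} is smaller than $\sigma_l$, then the model is stable and $\varepsilon$ is its $H_\infty$ norm error.
Without such a gap, we do not claim stability.
\end{remark}

\section{Two lower bounds}\label{sec:lower}
Both examples start from piecewise constant data on a finite grid.
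We note that $E_l>0$ whenever the data take each of two different values $j,j'$ at $l+1$ points.
Otherwise, a limit $(p,q)\ne(0,0)$ of normalized numerators and denominators would satisfy both $p=jq$ and $p=j'q$.

\subsection{The feedthrough term cannot be dropped}

\begin{theorem}\label{thm:nod}
Let $l\ge1$ and $0<a<a'$.
Let $X=X_0\cup X_1\subset\iota\mathbb{R}$ be finite, with $|s|\le a$ on $X_1$, $|s|\ge a'$ on $X_0$, and $|X_0|,|X_1|\ge l+1$.
There is a stable system with the following two properties.
For every choice of $2l$ distinct shifts in $X$, the matrix $W^HV$ is nonsingular, no Ritz value lies in $X$, and
\[
\|h-\tilde h_0\|_X>\frac12 .
\]
On the other hand,
\[
0<E_l\le5\exp\Big(-\frac{\pi^2l}{4\log(2/\vartheta)}\Big),\qquad\vartheta=\frac{\sqrt{a'}-\sqrt a}{\sqrt{a'}+\sqrt a}.
\]
\end{theorem}

\begin{proof}
Let $h_*=j$ on $X_j$.
By \eqref{eq:samples}, the finitely many quantities $\tau(Z)$ and $\tau(Z)\Lambda(x)$, with $Z\subset X$, $|Z|=2l$ and $x\in X$, are polynomials in the data.
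None of them vanishes for a stable minimal system of order $l$, because then $V$ and $W$ are invertible and the Ritz values are the eigenvalues.
So there are data arbitrarily close to $h_*$ for which none vanishes.
We show that all such data sufficiently close to $h_*$ have the stated properties.
They belong to a stable system by the second comment after Theorem \ref{thm:main}.

Suppose that $\|h-\tilde h_0\|_X\le1/2$ along a sequence of such data tending to $h_*$.
We may keep $Z$ fixed.
The models are strictly proper, so a limit of their normalized numerators and denominators is a pair $(p,q)\ne(0,0)$ in $\PP_{l-1}\times\PP_l$ with
\[
p=h_*q\ \mbox{ on }Z,\qquad|h_*q-p|\le|q|/2\ \mbox{ on }X .
\]
If $|Z\cap X_0|\ge l$, then $p=0$.
The inequality then makes $q$ vanish on $X_1$, so $q=0$.
Otherwise $|Z\cap X_1|\ge l+1$ and $p=q$.
Then $q$ vanishes on $X_0$, and again $p=q=0$.
This contradiction proves the first property.

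For the second, put $\zeta=2\exp(-\pi^2l/(4\log(2/\vartheta)))$.
By the bound on Zolotarev numbers in \cite[Section 3]{BT}, there is a rational function $g$ of degree at most $l$ with $|g|\le\zeta$ on $[\vartheta,1/\vartheta]$ and $|g|\ge1/\zeta$ on $[-1/\vartheta,-\vartheta]$.
The map $s\mapsto(s-\iota\sqrt{aa'})/(s+\iota\sqrt{aa'})$ sends $X_0$ into the first interval and $X_1$ into the second.
After this substitution, $g/(1+g)$ approximates $h_*$ within $2\zeta$ if $\zeta\le1/2$.
If $\zeta>1/2$, the zero function does so.
Hence $0<E_l\le2\zeta$ for $h_*$, and $E_l$ depends continuously on the data.
\end{proof}

For instance, take the grid $\{0\}\cup\{\pm\iota10^{-3+8j/499}:0\le j\le499\}$, from which the shifts are selected in \cite[Example 1]{Lin}.
Let $\alpha=10$, and let $a,a'$ be the two grid frequencies next to $10$.
Then $\eta>3.7\cdot10^{-6}$ and $E_l\le5\ee^{-0.458\,l}$ for the system of Theorem \ref{thm:nod}.
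At order $l=80$, every projection with distinct shifts from this grid has an error above $1/2$ on it.
With a feedthrough term, \eqref{eq:grid} guarantees an error below $10^{-6}$.

\subsection{The exponent of the separation is sharp}

\begin{theorem}\label{thm:sharp}
For every odd $l\ge3$, there are a constant $c_l>0$ and finite grids with arbitrarily small $\eta$, each with a stable system, such that $E_l>0$ and
\[
\|h-r\|_X\ge c_l\,\eta^{-\frac12+\frac1{l+1}}E_l
\]
for every $r\in\QQ_l$ that agrees with $h$ at $2l$ points of $X$.
Consequently, if $\beta<1/2$, then no factor $C(l)\eta^{-\beta}$ can replace the one in \eqref{eq:grid} for all $l$.
\end{theorem}

\begin{proof}
Let $l=2k+1$.
For large $T$, put
\[
(T_1,T_2,T_3,T_4)=(1,\,T,\,T^{2k+1},\,T^{2k+2}),\qquad X_j=\{\iota mT_j:1\le m\le l+1\}.
\]
Let $X=X_1\cup\dots\cup X_4$, $\alpha=T^{k+1}$, and $h=j$ on $X_j$.
Below, $T\to\infty$ with $l$ fixed, and $\asymp$ means equality up to factors bounded above and below.
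We have $\eta\asymp T^{-k-1}$.
With $\rho_j=(T_jT_{j+1})^{1/2}$, the function
\[
1+\frac{s^k}{s^k+\rho_1^k}+\frac{s}{s+\rho_2}+\frac{s^k}{s^k+\rho_3^k}
\]
shows that $E_l=O(T^{-k/2})=O(\eta^{1/2-1/(l+1)})$.
It therefore suffices to exclude a sequence $T\to\infty$ with interpolants $r=p/q$ for which $\|h-r\|_X\to0$.

Suppose that there is such a sequence.
Pass to a subsequence along which the number $n_j$ of the $2l$ interpolation points in $X_j$ is constant.
We may also assume that, for each $j$, the pair $(p(T_j\,\cdot),q(T_j\,\cdot))$ converges after its coefficient vector is normalized.
Since $|p-jq|=o(|q|)$ at the $l+1$ points of $X_j$, the limit has the form $(jQ_j,Q_j)$ with $Q_j\ne0$.
Let $a_j$ be the order of $Q_j$ at zero, and let $b_j$ be its degree.

Put $P_i=p-iq$.
At the scale $T_j$, the normalized $P_i$ tends to $(j-i)Q_j$.
By Hurwitz's theorem, each $P_i$ with $i\ne j$ has $a_j$ zeros of modulus $o(T_j)$ and $b_j-a_j$ zeros of modulus $\asymp T_j$.
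Its other zeros have modulus $\gg T_j$.
Apply this to $P_j$ at the neighboring scales.
It has at most $a_{j+1}-b_{j-1}$ zeros in the range $T_{j-1}\ll|s|\ll T_{j+1}$.
Here $b_0=0$, $a_5=l$, and the conditions involving $T_0$ or $T_5$ are omitted.
These zeros include the $n_j$ interpolation points, so
\[
2l=\sum_{j=1}^4n_j\le\sum_{j=1}^4(a_{j+1}-b_{j-1})=l+a_4-b_1-(b_2-a_2)-(b_3-a_3)\le2l .
\]
Equality holds throughout.
Thus $a_j=b_j$ for all $j$, $a_1=0$, $a_4=l$, and all zeros of $P_j$ in the above range lie in $X_j$.

Let $1\le j\le3$.
It follows that $P_j$ has $a_{j+1}$ zeros of modulus $O(T_j)$, that $P_{j+1}$ has $a_j$ such zeros, and that all other zeros of both have modulus at least $T_{j+1}$.
Write $\mu_j(P)$ for the geometric mean of $|P|$ on the circle $|s|=T_j$.
Jensen's formula gives
\begin{equation}\label{eq:jensen}
\frac{\mu_{j+1}(P_j)}{\mu_j(P_j)}\asymp\Big(\frac{T_{j+1}}{T_j}\Big)^{a_{j+1}},\qquad
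\frac{\mu_{j+1}(P_{j+1})}{\mu_j(P_{j+1})}\asymp\Big(\frac{T_{j+1}}{T_j}\Big)^{a_j}.
\end{equation}
On $\PP_l$, the mean $\mu_j(P)$ is comparable with the coefficient norm of $P(T_j\,\cdot)$.
Hence, for $1\le j\le4$, we have $\mu_j(P_i)\asymp\mu_j(q)$ if $i\neq j$, while $\delta_j:=\mu_j(P_j)/\mu_j(q)$ is positive and tends to zero.
Dividing the two relations \eqref{eq:jensen}, we find
\[
\delta_j\delta_{j+1}\asymp(T_j/T_{j+1})^{k_j},\qquad k_j=a_{j+1}-a_j,\quad1\le j\le3 .
\]
In particular $k_2\ge1$, and therefore $k_1+k_3=l-k_2\le2k$.
But then
\[
\delta_1\delta_4=\frac{(\delta_1\delta_2)(\delta_3\delta_4)}{\delta_2\delta_3}\asymp T^{2kk_2-k_1-k_3}\ge1,
\]
which contradicts $\delta_1\delta_4\to0$.
\end{proof}

\section{A greedy algorithm with an error guarantee}\label{sec:greedy}
The proof of Theorem \ref{thm:main} uses a set of nearly maximal volume.
On a finite grid, Algorithm \ref{alg:greedy} avoids this global search.
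Option 1 only adds pairs, so its shifts are nested.
Option 2 also makes an exchange whenever this more than doubles the volume.
Counting exchanges through the growth of a determinant is an idea from rank-revealing factorizations \cite{GE}.

\begin{algorithm}[t]
\caption{Two-sided greedy method with a feedthrough term}\label{alg:greedy}
{\bf Input}: the values of $h$ on a finite set $X\subset\iota\mathbb{R}$; $\alpha>0$; the final order $m$; the option.
\begin{algorithmic}[1]
\STATE $Z=\emptyset$; $l=0$;
\WHILE{$l\le m$}
\STATE Choose distinct $x,y\in X\setminus Z$ maximizing $\Pi_Z(x,y)/\chi(x,y)^{1/2}$; $Y=Z\cup\{x,y\}$;
\STATE By \eqref{eq:delete}, find the subset $Z'\subset Y$ with $2l$ elements and the largest volume;
\IF{Option 2 is used and $\vol(Z')>2\vol(Z)$}
\STATE $Z=Z'$; \quad (an exchange)
\ELSE
\STATE Draw $d$ as in Theorem \ref{thm:d} until $\Lambda_d\ne0$ on $X$ and \eqref{eq:d} holds;
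\STATE Output $\tilde h_d$ as the model of order $l$, and its error $\varepsilon_l=\|h-\tilde h_d\|_X$;
\STATE $Z=Y$; $l=l+1$;
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Let $X$ be finite, suppose that $E_m>0$, and put $\mathcal K=104(m+1)^2\eta^{-1/2}$.
In exact arithmetic, Algorithm~{\rm\ref{alg:greedy}} does not break down.
With either option,
\[
\Big(\prod_{l=0}^m\frac{\varepsilon_l}{E_l}\Big)^{1/(m+1)}\le\mathcal K .
\]
With Option~{\rm 2}, at most $(m+1)\log_2\mathcal K$ exchanges are made in total, and
\[
\varepsilon_l\le208\,(l+1)^2\eta^{-1/2}E_l\qquad\mbox{for every }l\le m .
\]
\end{theorem}

\begin{proof}
The volume starts at one.
If it is positive, then $\Pi(Z)>0$ by Theorem \ref{thm:d}, and \eqref{eq:append} gives
\begin{equation}\label{eq:gain}
\frac{\vol(Y)}{\vol(Z)}\ge\Pi(Z).
\end{equation}
So the volume remains positive, and all steps are defined.
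There are finitely many exchanges at each order, since each increases the volume.
Let $J$ be their total number.

An exchange multiplies the volume by more than two.
By \eqref{eq:gain} and \eqref{eq:d}, Line 10 multiplies it by at least $\varepsilon_l/(26(l+1))$.
Applying \eqref{eq:volbound} to the final set, we obtain
\[
2^J\prod_{l=0}^m\frac{\varepsilon_l}{26(l+1)}\le\prod_{l=0}^m(2l+1)\gamma_l\le\prod_{l=0}^m4(l+1)\eta^{-1/2}E_l .
\]
Thus $2^J\prod_{l=0}^m(\varepsilon_l/E_l)\le\mathcal K^{m+1}$.
Since $J\ge0$ and $\varepsilon_l\ge E_l$, this bounds both the geometric mean and $J$.

With Option 2, a model is output only if $\vol(Z')\le2\vol(Z)$.
Then \eqref{eq:gain} and Lemma \ref{lm:delete} give $\Pi(Z)\le2(2l+1)\gamma_l$, and \eqref{eq:d} gives the last assertion.
\end{proof}

All quantities can be computed from the samples.
The moments are given by \eqref{eq:samples}, and for $l\ge1$, $q\in\PP_l$ and $s\notin Z$, the value $R_q(s)$ is the divided difference of $qh$ on $Z\cup\{s\}$.
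Each pass through the loop takes an expected $O(|X|^2+l^3)$ operations, including square roots, since Line 8 needs fewer than two draws on average.
Like \textsf{AAA}, the algorithm needs $h$ on the whole grid.
It therefore requires more large linear solves than the algorithm of \cite{Lin}, which needs only $2l$.

\section{Conclusion}\label{sec:conclusion}
Our answer to the question of the introduction has four parts.
\begin{enumerate}
\item If the feedthrough term is kept and $E_l>0$, then confining the $2l$ shifts to a finite frequency grid costs at most a factor $O(l^2\eta^{-1/2})$ on that grid. The exponent of $\eta$ is sharp.
\item Setting the feedthrough term to zero can cost a factor that is exponential in $l$, for every choice of distinct shifts from the grid.
\item On the whole axis, imaginary shifts with a feedthrough term reach the lower bound $\sigma_{l+1}>0$ within a factor $O(l^2N^{1/2})$, where $N$ is the stiffness $\kappa$ times a logarithm.
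\item On a grid, a greedy algorithm with $O(m\log(m/\eta))$ exchanges attains the first bound at all orders up to $m$, in exact arithmetic.
\end{enumerate}

Several questions remain.
Both lower bounds use the gaps of a grid.
They do not decide whether the feedthrough term or the factor $N^{1/2}$ is needed when the whole axis is available.
We do not know the least possible power of $l$.
Finally, our shifts need not come in conjugate pairs, and stability is guaranteed only under the gap condition of Remark \ref{rmk:stability}.
It is open whether a comparable bound holds for real and stable interpolatory models.

\end{document}
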